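\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Oc{\mathcal{O}}
\def\Pc{\mathcal{P}}
\def\Yc{\mathcal{Y}}
\def\Zc{\mathcal{Z}}
\def\Ls{\mathsf{L}}
\def\xb{\boldsymbol{x}}
\def\Xb{\boldsymbol{X}}
\def\dd{\mathrm{d}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}

\title{Wasserstein BSDEs with non--convex generators and concave data:\\ a variational formula and spontaneous common noise}
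\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve Djete's backward stochastic differential equation (BSDE) on the Wasserstein space, over any horizon, for generators $f(t,x,z)+G(m)$ and terminal maps $\psi(m)$. The map $f$ is Borel, bounded at $z=0$ and Lipschitz in $z$, with no convexity. The maps $G$ and $\psi$ are concave: they are continuous infima of uniformly bounded continuous linear functionals. The solution is an infimum of classical BSDEs over information structures, in which the rewards are drawn at random and disclosed progressively. It is also the limit of the $n$--particle BSDEs.

\medskip
Suppose that $G=0$ and that $f$ depends only on $z$ and is smooth with bounded derivatives. We prove that the randomization can be omitted for every $\psi$, so that the analogue of Hopf's formula holds, if and only if $f$ is convex or concave. For every other such $f$, there are a smooth concave $\psi$, an initial time and an open set of initial laws for which the saddle point of the associated $n$--particle zero--sum game does not propagate chaos, although the model has no common noise.
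\end{abstract}

\noindent{\bf MSC2020.} 60H10, 60K35, 49N80, 49N70, 35F21.

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, it has been known that a BSDE can be solved under a Lipschitz condition on its generator. Convexity in the variable $z$ plays no role, so one theory covers both control problems and zero--sum games. Djete \cite{Dj} introduced a mean--field counterpart, the Wasserstein BSDE, or W--BSDE. Its unknowns are two maps $Y(t,m)$ and $Z(t,x,m)$, which must satisfy a backward identity along the marginal laws of every Brownian motion with bounded drift. For the generators considered here, it is the formal limit of the $n$--particle BSDE
\begin{equation}\label{eq:n}
Y^n_s=\psi(\mu^n_T)+\int_s^T\Big(\frac1n\sum_{i=1}^nf(r,X^i_r,nZ^{i,n}_r)+G(\mu^n_r)\Big)\dd r-\sum_{i=1}^n\int_s^TZ^{i,n}_r\cdot\dd W^i_r,
\end{equation}
where $\dd X^i=\dd W^i$ for independent Brownian motions $W^i$, and $\mu^n$ is the empirical measure of the $X^i$. It is conjectured in \cite{Dj} that $Y^n_s=Y(s,\mu^n_s)+O(n^{-1/2})$. Existence is treated there for generators that are affine in $z$, and for the generator $z^2/2$ with a concave terminal map. Generators that are merely Lipschitz in $z$ are left open.

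\medskip
Djete and Martini \cite{DM} have since reduced the W--BSDE, with common noise, to a characteristic equation for $Z$. The sufficient conditions they give for a smooth solution require the horizon or the data to be small. When $f$ is convex in $z$, the limit of \eqref{eq:n} is a mean--field control problem, and much is known: see Lacker \cite{La17} for convergence, Daudin, Delarue and Jackson \cite{DDJ} and Munoz \cite{Mu} for rates, and Backhoff--Veraguas, Lacker and Tangpi \cite{BLT} for related Sanov--type theorems. A non--convex $f$ corresponds to a zero--sum game, as in Cosso and Pham \cite{CP}. In that case Daudin, Jackson and Seeger \cite{DJS} prove, on the torus and for Lipschitz data that need not be concave, that the values converge to the unique viscosity solution of a Hamilton--Jacobi equation. This characterization does not supply the field $Z$, and it does not describe the particles at the saddle point.

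\medskip
We ask whether a W--BSDE with a non--convex generator can be solved by means of \emph{classical} BSDEs. Let $G=0$ for the moment, and write $S_{t,T}\varphi(x)$ for the value at $(t,x)$ of the classical BSDE with generator $f$ and terminal function $\varphi$. For linear $\psi=\la\varphi,\cdot\ra$, the map $\la S_{t,T}\varphi,m\ra$ solves the W--BSDE \cite[Proposition 2.3]{Dj}. A concave $\psi$ is an infimum of linear maps, which suggests the formula
\begin{equation}\label{eq:hopf}
Y^{\rm H}(t,m):=\inf\big\{\la S_{t,T}\varphi,m\ra:\ \varphi\in C_b,\ \la\varphi,\nu\ra\ge\psi(\nu)\text{ for all probability measures }\nu\big\}.
\end{equation}
For the finite--dimensional equation $\partial_tu+H(\nabla u)=0$ with concave Lipschitz terminal data, the corresponding envelope of affine solutions is Hopf's formula. It gives the viscosity solution for every continuous $H$, convex or not \cite{Ho,BE}. Formulas of this type have been used for computations on spaces of densities \cite{CLOY}. We show that \eqref{eq:hopf} is false in general, and we identify what replaces it.

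\begin{itemize}
\item {\bf A variational formula} (Theorem \ref{thm:main}). Let $f(t,x,z)$ be Borel, bounded at $z=0$ and Lipschitz in $z$, and let $\psi$ and $G$ be concave in the sense of Assumption \ref{ass}. The function $\varphi$ in \eqref{eq:hopf} must be allowed to be random, and the infimum must also run over the filtrations that disclose it. The resulting map $Y$ is the first component of a W--BSDE solution on any horizon, and it is the limit of \eqref{eq:n}. For smooth data the error is $O(n^{-1/2})$, on configurations with a bounded moment of order larger than the dimension.

\item {\bf A dichotomy} (Theorem \ref{thm:hopf}). Let $G=0$ and let $f=f(z)$ be smooth with bounded derivatives. Then $Y=Y^{\rm H}$ for all such $\psi$ if and only if $f$ is convex or concave.

\item {\bf Spontaneous common noise} (Theorem \ref{thm:noise}). For every such $f$ that is neither convex nor concave, there are a smooth concave $\psi$, an initial time and an open set of initial laws for which the empirical measure at the $n$--particle saddle point stays random as $n\to\infty$. It does so even conditionally on the positions of all the particles at a fixed later time.
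\end{itemize}

We do not treat terminal maps that are neither concave nor convex, or generators with a general dependence on $(m,y)$. We also do not claim uniqueness among all Borel solutions of the W--BSDE. Our solution is singled out by being the limit of \eqref{eq:n}.

\medskip
Several ideas below have finite--dimensional ancestors. For linear differential games with a convex payoff, Krasovskii's stochastic program synthesis writes the value as an optimum over martingale costates \cite{KK}. Optimization over the disclosure of information is central in games with asymmetric information; see Cardaliaguet and Rainer \cite{CR}. In that context Gr\"un \cite{Gr} minimizes the solution of a BSDE over belief martingales. Our game has no private information, and the signal in our formula must be independent of the Brownian motion. The proof combines a bound valid for every $n$ with a matching bound obtained by adding one particle, a scheme familiar from spin glasses \cite{ASS}. The energy estimate it uses is that of Evans's adjoint method \cite{Ev}, which also appears in \cite{DJS}. Earlier examples of random mean--field limits are discussed in Remark \ref{rem:noise}.

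\medskip
Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. The appendix collects the estimates on classical BSDEs that we need.

\medskip
{\bf\large Notations.} $(i)$ We fix $T>0$ and $d\ge1$. The set $\Pc$ of probability measures on $\R^d$ carries the weak topology, and $\la h,m\ra:=\int h\,\dd m$. The space $C_b$ of bounded continuous functions on $\R^d$ has the norm $|\cdot|_\infty$. A function is in $C_b^\infty$ if it is bounded together with all its derivatives. The heat semigroup is $P_sh(x):=\E[h(x+W_s)]$.

\medskip
\noindent$(ii)$ For $\xb=(x^1,\dots,x^n)\in(\R^d)^n$ we write $\nabla_i$ for the gradient in $x^i$, and
\[
m_{\xb}:=\frac1n\sum_{i=1}^n\delta_{x^i},\qquad \varrho(\xb):=\frac1{\sqrt n}\sum_{a\in\mathbb Z^d}m_{\xb}\big(a+[0,1)^d\big)^{1/2}.
\]
The Cauchy--Schwarz inequality, and $\sqrt k\le k$ for integers $k\ge0$, give for every integer $N\ge1$ and every $q>d$
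\begin{equation}\label{eq:rho}
\varrho(\xb)\le\frac{(2N)^{d/2}}{\sqrt n}+m_{\xb}\big(\R^d\setminus[-N,N)^d\big),\qquad \varrho(\xb)\le\frac{C_q}{\sqrt n}\,\big\la1+|\cdot|^q,m_{\xb}\big\ra^{1/2}.
\end{equation}

\section{Solving the W--BSDE with classical BSDEs, and applications}\label{sec:main}

The following conditions are in force throughout.

\begin{assumption}\label{ass}
For some constant $K$:

\noindent{\rm(i)} $f:[0,T]\times\R^d\times\R^d\to\R$ is Borel, $|f(t,x,0)|\le K$ and $|f(t,x,z)-f(t,x,z')|\le K|z-z'|$;

\noindent{\rm(ii)} $\psi,G:\Pc\to\R$ are continuous, and there are convex subsets $\Phi,\Gamma$ of the ball of radius $K$ in $C_b$ such that
\[
\psi(m)=\inf_{\varphi\in\Phi}\la\varphi,m\ra,\qquad G(m)=\inf_{g\in\Gamma}\la g,m\ra.
\]
\end{assumption}

Condition (ii) holds for bounded continuous concave maps with a bounded continuous linear functional derivative: take the convex hull of their tangents. When $G=0$ we take $\Gamma=\{0\}$.

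\medskip
We call $f$ \emph{smooth} if it is $C^\infty$ and all its derivatives of order at least one are bounded. We call $\psi$ \emph{smooth} if $\psi(m)=\Psi(\la\xi,m\ra)$ for some $k\ge1$, some $\xi\in C_b^\infty(\R^d;\R^k)$ and some concave $\Psi\in C^\infty(\R^k)$. The same definition applies to $G$.

\medskip
Let $\Lc$ be the set of flows $\mu=(\mu_t)_{t\in[0,T]}$ of marginal laws of a process $\dd X_t=B(t,X_t)\dd t+\dd W_t$, with $B$ bounded and Borel. In our setting, \cite[Definition 2.1]{Dj} takes the following form.

\begin{definition}
Two Borel maps $Y:[0,T]\times\Pc\to\R$ and $Z:[0,T]\times\R^d\times\Pc\to\R^d$ form a {\rm W--BSDE} solution if, for every $\mu\in\Lc$ with drift $B$, we have $\int_0^T\la|Z(r,\cdot,\mu_r)|,\mu_r\ra\dd r<\infty$ and, for all $t\in[0,T]$,
\begin{equation}\label{eq:W}
Y(t,\mu_t)=\psi(\mu_T)+\int_t^T\Big(\big\la f(r,\cdot,Z(r,\cdot,\mu_r))-Z(r,\cdot,\mu_r)\cdot B(r,\cdot),\mu_r\big\ra+G(\mu_r)\Big)\dd r.
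\end{equation}
\end{definition}

We write $v^n(t,\xb)$ for the value $Y^n_t$ of \eqref{eq:n} when the particles start from $\xb$ at time $t$. For $s\le t$ and $g,\varphi\in C_b$, we set $S^g_{s,t}\varphi(x):=\Yc_s$, where
\begin{equation}\label{eq:class}
\Yc_r=\varphi(X_t)+\int_r^t\big(f(a,X_a,\Zc_a)+g(X_a)\big)\dd a-\int_r^t\Zc_a\cdot\dd W_a,\qquad X_r=x+W_r-W_s.
\end{equation}
We omit the superscript when $g=0$.

\paragraph*{Intuition for the formula} Say that $p\in C_b$ is a bound at time $t$ if $v^n(t,\xb)\le\la p,m_{\xb}\ra$ for all $\xb$. The elements of $\Phi$ are bounds at time $T$. Two operations produce new bounds. One can apply $S^g_{s,t}$, because \eqref{eq:n} decouples when its data are linear in the measure. One can also average several bounds. These operations do not commute, since $S^g_{s,t}$ is nonlinear, so alternating them may improve the result. Read forward in time, each averaging is the arrival of a random signal.

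\begin{definition}\label{def:info}
An information structure on $[t,T]$ consists of a finite probability space, times $t=t_0<\dots<t_k=T$, $\sigma$--algebras $\Gc_{t_0}\subset\dots\subset\Gc_{t_k}$, a $\Gc_T$--measurable $\varphi$ with values in $\Phi$, and $\Gc_{t_j}$--measurable $g_{t_j}$ with values in $\Gamma$. We extend $\Gc$ and $g$ as constants on each $[t_j,t_{j+1})$. The field of the information structure is the $C_b$--valued process
\begin{equation}\label{eq:field}
p_T:=\varphi,\qquad p_s:=S^{g_{t_j}}_{s,t_{j+1}}\E\big[p_{t_{j+1}}\,\big|\,\Gc_{t_j}\big]\quad\text{for }s\in[t_j,t_{j+1}).
\end{equation}
We denote by $\Ac_t\subset C_b$ the set of all the functions $\E[p_t]$ obtained in this way.
\end{definition}

Let $X$ be a Brownian motion with law $m$ at time $t$, independent of the information structure. Then $(\Yc_s,\Zc_s):=(p_s(X_s),\nabla p_s(X_s))$ solves a classical BSDE in the filtration generated by $X$ and $(\Gc_s)$:
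\begin{equation}\label{eq:enlarged}
\Yc_s=\varphi(X_T)+\int_s^T\big(f(r,X_r,\Zc_r)+g_r(X_r)\big)\dd r-\int_s^T\Zc_r\cdot\dd W_r-(N_T-N_s).
\end{equation}
Here $N$ is the pure jump martingale with jumps $(p_{t_{j+1}}-\E[p_{t_{j+1}}|\Gc_{t_j}])(X_{t_{j+1}})$. We define
\begin{equation}\label{eq:Y}
Y(t,m):=\inf_{\text{information structures on }[t,T]}\E[\Yc_t]=\inf_{p\in\Ac_t}\la p,m\ra.
\end{equation}

\subsection{The variational formula}

For $t<T$, let $\overline\Ac_t$ be the closure of $\Ac_t$ in $C^1(\R^d)$, for the locally uniform convergence of functions and gradients.

\begin{theorem}\label{thm:main}
Let Assumption {\rm\ref{ass}} hold, and let $Y$ be given by \eqref{eq:Y}.

\smallskip
\noindent{\rm(i)} The map $Y$ is continuous on $[0,T)\times\Pc$, and there is a Borel map $Z$ such that $(Y,Z)$ is a {\rm W--BSDE} solution. For $t<T$, the field $Z(t,\cdot,m)$ is the gradient of a minimizer of $\la\cdot,m\ra$ over $\overline\Ac_t$, and $|Z(t,x,m)|\le C(T-t)^{-1/2}$.

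\smallskip
\noindent{\rm(ii)} We have $v^n(t,\xb)\le Y(t,m_{\xb})$ for all $n$, $t$ and $\xb$. For every compact $\Kc\subset\Pc$,
\[
Y(t,m_{\xb})-v^n(t,\xb)\longrightarrow0\quad\text{as }n\to\infty,\ \text{uniformly over }t\in[0,T]\text{ and }m_{\xb}\in\Kc.
\]
In particular, $Y$ does not depend on the choice of $\Phi$ and $\Gamma$.

\smallskip
\noindent{\rm(iii)} If $f$, $\psi$ and $G$ are smooth, then $0\le Y(t,m_{\xb})-v^n(t,\xb)\le C\varrho(\xb)$, with $C$ independent of $(n,t,\xb)$.
\end{theorem}

\begin{remark}
(i) By \eqref{eq:rho}, part (iii) is the estimate on $Y^n$ conjectured in \cite{Dj}, for smooth concave data and under a moment bound of order $q>d$. The processes $nZ^{i,n}$ are described by Proposition \ref{prop:cavity}.

\smallskip
(ii) The choice of the minimizer in part (i) matters, because \eqref{eq:W} is not linear in $Z$. We use an extreme point of the set of minimizers. No continuity of $Z$ in $m$ is asserted.

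\smallskip
(iii) The change $(Y,Z)\mapsto(-Y,-Z)$ gives the corresponding result, with a supremum, when $-\psi$ and $-G$ satisfy Assumption \ref{ass}(ii).
\end{remark}

\subsection{Application to Hopf's formula}

Let $G=0$. Any function $\varphi$ admitted in \eqref{eq:hopf} can be added to $\Phi$, after enlarging $K$ and taking the convex hull. Theorem \ref{thm:main}(ii) therefore gives $Y\le Y^{\rm H}$.

\begin{theorem}\label{thm:hopf}
Let Assumption {\rm\ref{ass}} hold with $G=0$.

\smallskip
\noindent{\rm(i)} If $f(t,x,\cdot)$ is convex for all $(t,x)$, or concave for all $(t,x)$, then $Y(t,m)=Y^{\rm H}(t,m)=\inf_{\varphi\in\Phi}\la S_{t,T}\varphi,m\ra$.

\smallskip
\noindent{\rm(ii)} Let $f=f(z)$ be smooth, and neither convex nor concave. Then there are a smooth concave $\psi$, a time $t_0\in[0,T)$, a number $\gamma>0$ and a nonempty open set $\Oc\subset\Pc$ such that
\[
Y^{\rm H}(t_0,m)\ge Y(t_0,m)+\gamma\qquad\text{for all }m\in\Oc.
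\]
\end{theorem}

\begin{remark}
Suppose that $G=0$, that $f=f(z)$ is only locally Lipschitz, and that the elements of $\Phi$ are $L$--Lipschitz. Replace $f$ outside the ball of radius $L$ by a Lipschitz extension. By translation invariance and comparison, the elements of $\Ac_t$ are $L$--Lipschitz. Hence $|Z|\le L$, and $(Y,Z)$ solves the original W--BSDE. This covers $f(z)=(z_1^2-z_2^2)/2$, for example. For $f(z)=|z|^2/2$, a convex extension gives
\[
Y(t,m)=\inf_{\varphi\in\Phi}\la\log P_{T-t}e^{\varphi},m\ra.
\]
This corrects the expression in \cite[Section 2.4.2]{Dj}, where the increment is taken independent of the starting point. For $\psi=\la\varphi,\cdot\ra$ that expression equals $\log\E\exp\la\varphi(\cdot+W_{T-t}),m\ra$, whereas the classical BSDE gives $\la\log P_{T-t}e^\varphi,m\ra$. The two agree at Dirac masses, but not in general.
\end{remark}

\subsection{Application to propagation of chaos}

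Let $G=0$, and let $f=f(z)$ and $\psi$ be smooth. For large $\lambda$, the functions $f_2:=\lambda|\cdot|^2/2$ and $f_1:=f+f_2$ are strongly convex. In terms of their Legendre transforms,
\[
f(z)=\max_\alpha\min_\beta\big\{(\alpha-\beta)\cdot z-f_1^*(\alpha)+f_2^*(\beta)\big\}.
\]
Thus $v^n$ is the value of a zero--sum game in which two players give each particle the drift $\alpha^i-\beta^i$. The saddle point of the Hamiltonian is unique and satisfies $\alpha-\beta=\nabla f(z)$. Under the saddle point feedbacks, the particles $\Xb^n=(X^{1,n},\dots,X^{n,n})$ follow
\begin{equation}\label{eq:saddle}
\dd X^{i,n}_s=\nabla f\big(n\nabla_iv^n(s,\Xb^n_s)\big)\dd s+\dd W^i_s .
\end{equation}
For each $n$ the drift is bounded and Lipschitz, so this system has a unique strong solution.

\begin{theorem}\label{thm:noise}
Let $G=0$, and let $f=f(z)$ be smooth, and neither convex nor concave. One can choose $\psi$, $t_0$ and $\Oc$ as in Theorem {\rm\ref{thm:hopf}(ii)}, together with $\chi\in C^\infty_b$, $t_1\in(t_0,T)$ and $c>0$, so that the following holds. Start \eqref{eq:saddle} at time $t_0$ from positions that are independent of the Brownian motions, and whose empirical measures converge a.s. to some $m\in\Oc$. Then
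\[
\liminf_{n\to\infty}\ \E\Big|\la\chi,m_{\Xb^n_T}\ra-\E\big[\la\chi,m_{\Xb^n_T}\ra\,\big|\,\Xb^n_{t_1}\big]\Big|\ \ge\ c.
\]
In particular, for i.i.d. initial positions with law $m\in\Oc$, no subsequence of $(m_{\Xb^n_T})_n$ converges in probability to a deterministic measure.
\end{theorem}

\begin{remark}\label{rem:noise}
(i) For smooth mean--field control problems with a strictly convex Hamiltonian, Cardaliaguet and Souganidis \cite{CS} prove propagation of chaos on an open dense set of initial conditions. Theorem \ref{thm:noise} shows that no such statement holds for any smooth $f(z)$ that is neither convex nor concave.

\smallskip
(ii) Random limits without common noise are known in mean--field games. Lacker \cite{La20} studies weak equilibria as limits of approximate Nash equilibria. Delarue and Foguen Tchuendom \cite{DF} obtain a random choice between two equilibria from an exceptional initial mean. Here the saddle point is exact, the initial laws fill an open set, and the outcome is not decided at the initial instant.

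\smallskip
(iii) Related finite--dimensional phenomena are Isaacs's equivocal surfaces \cite{Is}, the jumps of the gradient studied in \cite{Ev}, and the entropy solutions of Graber and M\'esz\'aros \cite{GM} that correspond to no deterministic equilibrium.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The W--BSDE: proof of Theorem \ref{thm:main}(i)}

\begin{proof}
{\bf Step 1: construction of $Z$.} Let $T'<T$. By \eqref{eq:bounds} and the Arzel\`a--Ascoli theorem, the sets $\overline\Ac_t$, $t\le T'$, lie in one compact subset of $C^1(\R^d)$ on which functions and gradients are uniformly bounded. On that subset, pointwise convergence implies convergence in $C^1(\R^d)$, and $(p,m)\mapsto\la p,m\ra$ is continuous.

Let $s\le r\le T'$. By \eqref{eq:time}, each element $\E[p_s]$ of $\Ac_s$ is within uniform distance $C_{T'}\sqrt{r-s}$ of $\E[p_r]\in\Ac_r$. Likewise each $p\in\Ac_r$ is within that distance of $S^g_{s,r}p\in\Ac_s$. Hence $\{(t,p):p\in\overline\Ac_t\}$ is closed in $[0,T)\times C^1(\R^d)$, and $Y$ is continuous on $[0,T)\times\Pc$. The sets
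\[
M(t,m):=\{p\in\overline\Ac_t:\ \la p,m\ra=Y(t,m)\}
\]
are therefore nonempty and compact, and they have a closed graph.

Put $\|p\|^2:=\int p(x)^2e^{-|x|}\dd x$. The maximum of $\|\cdot\|$ over $M(t,m)$ is upper semicontinuous in $(t,m)$. So the maximizers form a Borel set with nonempty compact sections. Such a set has a Borel selection $p^\star(t,m)$, by the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Ke}. We set
\[
Z(t,x,m):=\nabla p^\star(t,m)(x)\quad(t<T),\qquad Z(T,\cdot,\cdot):=0.
\]
The bound on $Z$, and hence its integrability, follow from \eqref{eq:bounds}.

\medskip
{\bf Step 2: two inequalities along a flow.} Fix $\mu\in\Lc$ with drift $B$. Put $V(t):=Y(t,\mu_t)$ and, for a bounded continuous vector field $q$,
\[
H(a,q):=\big\la q\cdot B(a,\cdot)-f(a,\cdot,q),\mu_a\big\ra-G(\mu_a).
\]
Let $s\le r\le T$. The field of an information structure on $[s,T]$ satisfies $p_r\in\Ac_r$, and $\la g_a,\mu_a\ra\ge G(\mu_a)$. So \eqref{eq:flow} gives
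\begin{equation}\label{eq:F}
V(r)\le\la\E[p_s],\mu_s\ra+\E\int_s^rH(a,\nabla p_a)\dd a.
\end{equation}
Next take $p\in\Ac_r$ and $g\in\Gamma$, and put $u_a:=S^g_{a,r}p\in\Ac_a$. The same identity gives
\begin{equation}\label{eq:B}
V(s)\le\la p,\mu_r\ra-\int_s^r\big(H(a,\nabla u_a)+G(\mu_a)-\la g,\mu_a\ra\big)\dd a.
\end{equation}
Taking infima and using \eqref{eq:bounds}, we get $|V(r)-V(s)|\le C\int_s^r(T-a)^{-1/2}\dd a$. Thus $V$ is absolutely continuous on $[0,T]$. Also $V(T)=\psi(\mu_T)$, since $\Ac_T=\Phi$. It remains to prove that $V'(t)=H(t,Z(t,\cdot,\mu_t))$ for a.e. $t$.

We have $|H(a,q)-H(a,q')|\le C\la|q-q'|,\mu_a\ra$, and the family $(\mu_a)$ is tight. So $H(a,q_k)\to H(a,q)$ uniformly in $a$ whenever $q_k\to q$ boundedly and locally uniformly. One countable family approximates every bounded continuous $q$ in this sense. Hence a.e. $t\in(0,T)$ is a point of differentiability of $V$ and a Lebesgue point of $H(\cdot,q)$ for all $q$ simultaneously.

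Fix such a $t$ and write $p^\star=p^\star(t,\mu_t)$. Choose $p^h\in\Ac_t$ such that $p^h\to p^\star$ in $C^1(\R^d)$ as $h\downarrow0$, and $\la p^h,\mu_t\ra\le V(t)+h^2$.

\medskip
{\bf Step 3: the derivative from the left.} Apply \eqref{eq:B} on $[t-h,t]$ with $p=p^h$. By \eqref{eq:time} and compactness, $S^g_{a,t}p^h\to p^\star$ in $C^1(\R^d)$, uniformly over $a\in[t-h,t]$. Dividing by $h$, we obtain
\[
V'(t)\ge H(t,\nabla p^\star)+G(\mu_t)-\la g,\mu_t\ra.
\]
Optimizing over $g\in\Gamma$ gives $V'(t)\ge H(t,\nabla p^\star)$.

\medskip
{\bf Step 4: the derivative from the right.} Write $p^h=\E[p^h_t]$ for the field $(p^h_a)$ of an information structure on $[t,T]$. We claim that $p^h_a\to p^\star$ in probability in $C^1(\R^d)$, uniformly over $a\in[t,t+h]$.

The laws of these variables are carried by one compact set. Let $\Lambda$ be a limit point along some $h_k\to0$ and $a_k\in[t,t+h_k]$. By Step 1, $\Lambda$ is carried by $\overline\Ac_t$. By \eqref{eq:time}, $\int p(x)\Lambda(\dd p)=p^\star(x)$ for all $x$. Hence $\int\la p,\mu_t\ra\Lambda(\dd p)=Y(t,\mu_t)$, which forces $\Lambda$ to be carried by $M(t,\mu_t)$. The choice of $p^\star$ now gives
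\[
\int\|p-p^\star\|^2\Lambda(\dd p)=\int\|p\|^2\Lambda(\dd p)-\|p^\star\|^2\le0.
\]
So $\Lambda=\delta_{p^\star}$, which proves the claim. Applying \eqref{eq:F} on $[t,t+h]$ and dividing by $h$, we find $V'(t)\le H(t,\nabla p^\star)$.
\end{proof}

\subsection{The particle system}

\subsubsection{Adding one particle}

In this subsection $f$, $\psi$ and $G$ are smooth. The tangent of $\psi$ at $m$ is
\[
\varphi_m(y):=\psi(m)+\nabla\Psi(\la\xi,m\ra)\cdot\big(\xi(y)-\la\xi,m\ra\big).
\]
It satisfies $\la\varphi_m,\cdot\ra\ge\psi$, $\la\varphi_m,m\ra=\psi(m)$ and $n\nabla_i[\psi(m_{\xb})]=\nabla\varphi_{m_{\xb}}(x^i)$. The tangents $g_m$ of $G$ are defined in the same way. We take for $\Phi$ and $\Gamma$ the convex hulls of the tangents.

Fix $n$. The function $v=v^n$ solves
\begin{equation}\label{eq:pden}
\partial_tv+\tfrac12\Delta_{\xb}v+\frac1n\sum_{i=1}^nf(t,x^i,n\nabla_iv)+G(m_{\xb})=0,\qquad v(T,\xb)=\psi(m_{\xb}).
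\end{equation}
Put
\[
w^i:=n\nabla_iv,\qquad b^i:=\nabla_zf(t,x^i,w^i),\qquad \Ls:=\partial_t+\tfrac12\Delta_{\xb}+\sum_{j=1}^nb^j\cdot\nabla_j.
\]
Note that $|b^i|\le K$. Let $\Xb$ be the diffusion associated with $\Ls$. In the setting of Theorem \ref{thm:noise}, this is \eqref{eq:saddle}. We introduce an additional particle $y\in\R^d$, which observes the others and does not act on them. Its value $p(t,\xb,y)$ is defined by
\begin{equation}\label{eq:cav}
\Ls p+\tfrac12\Delta_yp+f(t,y,\nabla_yp)+g_{m_{\xb}}(y)=0,\qquad p(T,\xb,y)=\varphi_{m_{\xb}}(y).
\end{equation}
Equations \eqref{eq:pden} and \eqref{eq:cav} are heat equations with smooth nonlinearities that are Lipschitz in the gradient. By standard parabolic theory, $v$ and $p$ are of class $C_b^\infty$ in all their variables, with bounds that may depend on $n$.

\begin{proposition}\label{prop:cavity}
Let $f$, $\psi$ and $G$ be smooth. For all $(t,\xb)$, the function $p(t,\xb,\cdot)$ belongs to the closure of $\Ac_t$ in $C_b$. Moreover $|\nabla_yp|\le R$, $|\Ls p|\le C$, and
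\begin{equation}\label{eq:cavest}
\big|v(t,\xb)-\la p(t,\xb,\cdot),m_{\xb}\ra\big|+\frac1n\sum_{i=1}^n\big|n\nabla_iv(t,\xb)-\nabla_yp(t,\xb,x^i)\big|\le C\varrho(\xb).
\end{equation}
The constants $R$ and $C$ do not depend on $(n,t,\xb)$, and $R$ depends on $f$ only through the constant in Assumption {\rm\ref{ass}(i)}.
\end{proposition}

\begin{proof}
Let $\Xb$ start from $\xb$ at time $t$. Constants $C$ are independent of $n$.

\medskip
{\bf Step 1: regularity in $y$.} It\^o's formula, with an independent Brownian motion in the variable $y$, gives
\[
p(t,\xb,\cdot)=\E\Big[P_{T-t}\varphi_{m_{\Xb_T}}+\int_t^TP_{s-t}\big(f(s,\cdot,\nabla_yp(s,\Xb_s,\cdot))+g_{m_{\Xb_s}}\big)\dd s\Big].
\]
Let $N_k(t):=\sup_{\xb,y}|D^k_yp(t,\xb,y)|$. Differentiate $k\ge1$ times in $y$, and let one derivative fall on $P_{s-t}$ inside the integral. By \eqref{eq:heat},
\[
N_k(t)\le C_k+C\int_t^T(s-t)^{-1/2}N_k(s)\,\dd s,
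\]
where $C_k$ depends on the data and on bounds for $N_1,\dots,N_{k-1}$. For $k=1$, the only property of $f$ used is $|f|\le K(1+|z|)$. By induction and \eqref{eq:gron}, every $N_k$ is bounded independently of $n$, and so is $p$. This gives $R$.

By \eqref{eq:cav}, the functions $\Ls D^\alpha_yp$ are then bounded independently of $n$, for every multi--index $\alpha$. For $h=D^\alpha_yp(\cdot,\cdot,y)$ we have $\Ls(h^2)=2h\,\Ls h+\sum_i|\nabla_ih|^2$. It\^o's formula yields
\begin{equation}\label{eq:energy}
\sum_{i=1}^n\E\int_t^T\big|\nabla_iD^\alpha_yp(s,\Xb_s,y)\big|^2\dd s\le C_\alpha\qquad\text{for every }y\in\R^d.
\end{equation}

{\bf Step 2: a typical particle has little influence.} Define
\[
\eta^i(s,\xb):=\sum_{|\alpha|\le2}\big|(\nabla_iD^\alpha_yp)(s,\xb,x^i)\big|,\qquad \eps_i:=\E\int_t^T\eta^i(s,\Xb_s)\dd s,
\]
where the derivatives are taken before setting $y=x^i$. Fix an integer $\ell>2+d/2$ and $a\in\mathbb Z^d$, and put
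\[
J^i_a(s):=\sum_{|\alpha|\le\ell}\int\big|\nabla_iD^\alpha_yp(s,\Xb_s,y)\big|^2e^{-|y-a|}\dd y.
\]
By \eqref{eq:energy}, $\sum_i\E\int_t^TJ^i_a(s)\dd s\le C$. The Sobolev inequality on the unit ball around $X^i_s$ gives $\eta^i(s,\Xb_s)^2\le Ce^{|X^i_s-a|}J^i_a(s)$. If $x^i\in Q_a:=a+[0,1)^d$, then $\E[e^{|X^i_s-a|}]\le C$, because the drift is bounded by $K$. For such $i$, the Cauchy--Schwarz inequality gives $\eps_i^2\le C\,\E\int_t^TJ^i_a(s)\dd s$. Hence $\sum_{i:x^i\in Q_a}\eps_i^2\le C$, and
\begin{equation}\label{eq:eps}
\frac1n\sum_{i=1}^n\eps_i\le\frac Cn\sum_{a\in\mathbb Z^d}\big(n\,m_{\xb}(Q_a)\big)^{1/2}=C\varrho(\xb).
\end{equation}

{\bf Step 3: restriction to the diagonal.} For a smooth function $h(t,\xb,y)$, the chain rule reads
\begin{equation}\label{eq:diag}
\Ls\big[h(t,\xb,x^i)\big]=\Big(\Ls h+\tfrac12\Delta_yh+b^i\cdot\nabla_yh+\nabla_i\cdot\nabla_yh\Big)(t,\xb,x^i).
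\end{equation}
Put $q^i(t,\xb):=\nabla_yp(t,\xb,x^i)$. Differentiate \eqref{eq:pden} in $x^i$. Then differentiate \eqref{eq:cav} in $y$ and use \eqref{eq:diag}. This gives
\begin{align*}
\Ls w^i&=-\nabla_xf(t,x^i,w^i)-\nabla g_{m_{\xb}}(x^i),\\
\Ls q^i&=-\nabla_xf(t,x^i,q^i)-\nabla g_{m_{\xb}}(x^i)+D^2_yp(t,\xb,x^i)\big(\nabla_zf(t,x^i,w^i)-\nabla_zf(t,x^i,q^i)\big)+O(\eta^i).
\end{align*}
So $|\Ls(w^i-q^i)|\le C|w^i-q^i|+C\eta^i$, and $w^i=q^i$ at time $T$. By It\^o's formula and Gronwall's lemma,
\begin{equation}\label{eq:wq}
\sup_{s\in[t,T]}\E\big|(w^i-q^i)(s,\Xb_s)\big|\le C\eps_i.
\end{equation}
Now put $\bar v(t,\xb):=\la p(t,\xb,\cdot),m_{\xb}\ra$. Since $\la g_m,m\ra=G(m)$, equations \eqref{eq:pden}, \eqref{eq:cav} and \eqref{eq:diag} give
\begin{align*}
\Ls v&=\frac1n\sum_i\big(b^i\cdot w^i-f(t,x^i,w^i)\big)-G(m_{\xb}),\\
\Ls\bar v&=\frac1n\sum_i\big(b^i\cdot q^i-f(t,x^i,q^i)+O(\eta^i)\big)-G(m_{\xb}).
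\end{align*}
Hence $|\Ls(v-\bar v)|\le\frac Cn\sum_i(|w^i-q^i|+\eta^i)$. Also $v=\bar v$ at time $T$, because $\la\varphi_m,m\ra=\psi(m)$. It\^o's formula, \eqref{eq:wq} and \eqref{eq:eps} now prove \eqref{eq:cavest}.

\medskip
{\bf Step 4: approximation by information structures.} Let $D(t):=\sup_{\xb}\operatorname{dist}(p(t,\xb,\cdot),\Ac_t)$, the distance being that of $C_b$. Then $D(T)=0$. Fix $0<h\le T-t$ and put $u(s,y):=\E[p(s,\Xb_s,y)]$ for $s\in[t,t+h]$. By \eqref{eq:cav},
\[
\partial_su+\tfrac12\Delta u+\E\big[f(s,y,\nabla_yp(s,\Xb_s,y))+g_{m_{\Xb_s}}(y)\big]=0.
\]
For fixed $n$, the maps $\nabla_yp$ and $g_{m_{\xb}}(y)$ are Lipschitz in $\xb$, uniformly in the other variables, and $\E|\Xb_s-\xb|\le C_n\sqrt h$. So the expectation above differs from $f(s,y,\nabla u)+g_{m_{\xb}}(y)$ by at most $C_n\sqrt h$. By \eqref{eq:resid},
\[
\big|p(t,\xb,\cdot)-S^{g_{m_{\xb}}}_{t,t+h}u(t+h,\cdot)\big|_\infty\le C_nh^{3/2}.
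\]
The map $\xb\mapsto p(t+h,\xb,\cdot)$ is bounded and continuous into $C_b$, and $\Ac_{t+h}$ is convex. Jensen's inequality therefore gives $\operatorname{dist}(u(t+h,\cdot),\Ac_{t+h})\le D(t+h)$. The operator $S^{g_{m_{\xb}}}_{t,t+h}$ is non--expansive and maps $\Ac_{t+h}$ into $\Ac_t$. Thus $D(t)\le D(t+h)+C_nh^{3/2}$. Iterating and letting $h\to0$, we get $D=0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}(ii) and (iii)}

\begin{proof}
{\bf Step 1: the upper bound.} Let $\mathcal B_t$ be the set of $p\in C_b$ such that $v^n(t,\xb)\le\la p,m_{\xb}\ra$ for all $\xb$. It is convex, and $\Phi\subset\mathcal B_T$. Take $p\in\mathcal B_t$, $g\in\Gamma$ and $s\le t$, and put $u_r:=S^g_{r,t}p$. The processes $\la u_r,\mu^n_r\ra$ and $\frac1n\nabla u_r(X^i_r)$ solve \eqref{eq:n} on $[s,t]$, with $\la g,\cdot\ra\ge G$ in place of $G$ and with the terminal value $\la p,\mu^n_t\ra\ge Y^n_t$. The comparison theorem for BSDEs gives $u_s\in\mathcal B_s$. By Lemma \ref{lem:fields}(a), $\Ac_t\subset\mathcal B_t$. In other words, $v^n(t,\xb)\le Y(t,m_{\xb})$.

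\medskip
{\bf Step 2: smooth data.} Suppose that $f,\psi,G$ are smooth and that $\Phi,\Gamma$ are the convex hulls of the tangents. Proposition \ref{prop:cavity} gives
\begin{equation}\label{eq:low}
Y(t,m_{\xb})\le\la p(t,\xb,\cdot),m_{\xb}\ra\le v^n(t,\xb)+C\varrho(\xb).
\end{equation}

{\bf Step 3: Borel generators.} Keep $\psi,G,\Phi,\Gamma$ as in Step 2, and let $f$ satisfy only Assumption \ref{ass}(i). Extend $f$ by zero for $t\notin[0,T]$. Let $f^k$ be the mollification at scale $1/k$ of $f(t,x,\pi_kz)$, where $\pi_k$ is the projection on the ball of radius $k$. Then $f^k$ is smooth and $K$--Lipschitz in $z$, and $|f^k(t,x,0)|\le2K$. Denote the corresponding objects by $v^{k,n}$ and $Y^k$.

By Proposition \ref{prop:cavity} and Lemma \ref{lem:fields}(b), one constant $R$, independent of $k$ and $n$, bounds both $|\nabla_yp|$ and the gradients of all the fields built with $f^k$. Put
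\[
\omega_k(t,x):=\sup_{|z|\le R}|(f-f^k)(t,x,z)|,\qquad e_k(t,x):=\Big(\int_t^TP_{r-t}\big[\omega_k(r,\cdot)^2\big](x)\,\dd r\Big)^{1/2}.
\]
The $\omega_k$ are uniformly bounded. They tend to zero a.e., by Lebesgue's differentiation theorem for a countable dense set of $z$ and the Lipschitz bound. So the $e_k$ are uniformly bounded and tend to zero uniformly on compact subsets of $[0,T]\times\R^d$. Indeed, the times $r\le t+\delta$ contribute $O(\delta)$ to the integral, and for the other times the heat kernels are dominated by one integrable function. Consequently
\[
\bar e_k:=\sup\{\la e_k(t,\cdot),m\ra:\ t\in[0,T],\ m\in\Kc\}\longrightarrow0.
\]
Let $m_{\xb}\in\Kc$. By \eqref{eq:lin1} and \eqref{eq:kry}, $|Y-Y^k|(t,m_{\xb})\le C\bar e_k$. By \eqref{eq:cavest} for $f^k$, we have at every point $(r,\xb')$
\[
\frac1n\sum_i\big|(f-f^k)\big(r,x'^i,n\nabla_iv^{k,n}(r,\xb')\big)\big|\le\la\omega_k(r,\cdot),m_{\xb'}\ra+C_k\varrho(\xb').
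\]
We insert this bound in \eqref{eq:lin} and use \eqref{eq:kry}. Together with \eqref{eq:low} for $f^k$, this gives
\[
Y(t,m_{\xb})-v^n(t,\xb)\le C\bar e_k+C_k\sup_{r\in[t,T]}\E^\Q[\varrho(\Xb_r)],
\]
where $C$ does not depend on $k$, and each particle has a drift bounded by $K$ under $\Q$. By \eqref{eq:tight}, the last term tends to zero uniformly as $n\to\infty$. Letting $k\to\infty$ afterwards proves the convergence in (ii) for these data.

\medskip
{\bf Step 4: general $\psi$ and $G$.} Fix $\eps>0$, and let $\Kc'$ be the compact set in \eqref{eq:tight}. For each $m\in\Kc'$ there are $\varphi\in\Phi$ and $\varphi'\in C^\infty_b$ with $\varphi\le\varphi'\le K+1$ and $\la\varphi',m\ra<\psi(m)+\eps$. To find $\varphi'$, approximate $\varphi$ from above on a large ball and interpolate with the constant $K$ outside. The strict inequality persists near $m$, because $\psi$ is continuous. By compactness, there are finitely many such pairs $(\varphi_j,\varphi'_j)_{j\le k}$ with $\min_j\la\varphi'_j,\cdot\ra<\psi+\eps$ on $\Kc'$. Choose $\beta>0$ with $\log k\le\beta\eps$, and put
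\[
\psi'(m):=-\frac1\beta\log\Big(\frac1k\sum_{j=1}^ke^{-\beta\la\varphi'_j,m\ra}\Big).
\]
This map is smooth and concave. It satisfies $\psi\le\psi'\le K+1$, and $\psi'\le\psi+2\eps$ on $\Kc'$. Each of its tangents has the form
\[
\sum_j\theta_j\varphi'_j+\frac1\beta\sum_j\theta_j\log(k\theta_j)\ \ge\ \sum_j\theta_j\varphi_j
\]
for a probability vector $\theta$. So every convex combination of tangents dominates an element of $\Phi$.

Construct $G'$ in the same way. Let $Y'$ and $v'^n$ correspond to $(f,\psi',G')$ and to the convex hulls of the tangents. By monotonicity of \eqref{eq:field} in $\varphi$ and $g$, we have $Y\le Y'$. By \eqref{eq:lin} and \eqref{eq:tight}, $v'^n(t,\xb)-v^n(t,\xb)\le C\eps$ when $m_{\xb}\in\Kc$, with $C$ depending only on $K$ and $T$. Hence
\[
Y(t,m_{\xb})-v^n(t,\xb)\le Y'(t,m_{\xb})-v'^n(t,\xb)+C\eps.
\]
Step 3 applies to $(f,\psi',G')$, and $\eps$ is arbitrary. This proves the convergence in (ii).

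Since $Y(t,\cdot)$ is continuous, $Y(t,m)=\lim_nv^n(t,\xb^n)$ whenever $m_{\xb^n}\to m$. So $Y$ does not depend on $(\Phi,\Gamma)$, and (iii) follows from \eqref{eq:low}.
\end{proof}

\subsection{Hopf's formula: proof of Theorem \ref{thm:hopf}}

\begin{proof}[Proof of {\rm(i)}]
If $f$ is convex in $z$, the comparison theorem shows that the operators $S_{s,t}$ are convex. Backward induction in \eqref{eq:field} gives $p_s\ge S_{s,T}\E[\varphi|\Gc_s]$, and hence $\E[p_t]\ge S_{t,T}\E[\varphi]$, with $\E[\varphi]\in\Phi$. If $f$ is concave in $z$, the operators are concave, and the same induction gives $p_s\ge\E[S_{s,T}\varphi|\Gc_s]$. In both cases
\[
Y(t,m)\ge\inf_{\varphi\in\Phi}\la S_{t,T}\varphi,m\ra\ge Y^{\rm H}(t,m)\ge Y(t,m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
By part (i), convexity favours withholding information and concavity favours disclosing it. We build a perturbation that sees the convexity of $f$ at early times and its concavity at late times.

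\medskip
{\bf Step 1: a second variation that changes sign.} There are points $z_\pm$ and unit vectors $e_\pm$ with
\[
D^2f(z_+)[e_+,e_+]>0>D^2f(z_-)[e_-,e_-].
\]
Choose $\varphi_0,\chi_0\in C^\infty_c(\R^d)$ such that $\nabla\varphi_0(0)=z_+$, $\nabla\varphi_0=z_-$ on some open ball $U$, and $\nabla\chi_0(0)=e_+$. Put $u(t,\cdot):=S_{t,T}\varphi_0$, which is of class $C_b^\infty$, and $\mathsf D:=\partial_t+\frac12\Delta+\nabla f(\nabla u)\cdot\nabla$. For $\chi\in C^\infty_b$, define $u^\chi$ and $\kappa^\chi$ by
\[
\mathsf Du^\chi=0,\quad u^\chi(T,\cdot)=\chi,\qquad\kappa^\chi:=D^2f(\nabla u)[\nabla u^\chi,\nabla u^\chi].
\]
Since $\kappa^{\chi_0}(T,0)>0$, we can fix $t_0\in[0,T)$ with $\kappa^{\chi_0}(t_0,0)>0$. Let $X$ be the diffusion associated with $\mathsf D$ and started from $0$ at time $t_0$. By Girsanov's theorem, $X_T$ has an a.e. positive density. The function $q^\chi(s):=\E[\kappa^\chi(s,X_s)]$ is continuous on $[t_0,T]$.

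Take a nonzero $\zeta\in C^\infty_c(U)$ and put $\chi_k(x):=\chi_0(x)+\frac Ak\zeta(x)\sin(ke_-\cdot x)$. By the Riemann--Lebesgue lemma,
\[
\lim_{k\to\infty}q^{\chi_k}(T)=q^{\chi_0}(T)+\frac{A^2}2D^2f(z_-)[e_-,e_-]\;\E[\zeta(X_T)^2].
\]
We fix $A$ so large that this limit is negative. On the other hand, \eqref{eq:heat} and \eqref{eq:gron} give $|\nabla u^\chi(t_0,\cdot)|_\infty\le C(T-t_0)^{-1/2}|\chi|_\infty$. The map $\chi\mapsto u^\chi$ is linear and $|\chi_k-\chi_0|_\infty\to0$, so $q^{\chi_k}(t_0)\to\kappa^{\chi_0}(t_0,0)>0$. We can therefore fix $\chi\in C_b^\infty$ such that
\[
q^\chi(t_0)>0>q^\chi(T).
\]
After subtracting a constant from $\chi$, we also have $u^\chi(t_0,0)=0$. The function $I(s):=\int_s^Tq^\chi(r)\dd r$ satisfies $I'(t_0)<0<I'(T)$ and $I(T)=0$. Its minimum is thus attained at some $\tau\in(t_0,T)$, and
\begin{equation}\label{eq:I}
I(\tau)<\min\{I(t_0),0\}.
\end{equation}

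{\bf Step 2: disclosure at time $\tau$ is strictly better.} Let $\tilde u$ solve $\mathsf D\tilde u+\kappa^\chi=0$ with $\tilde u(T,\cdot)=0$. Then $\tilde u(t_0,0)=I(t_0)$ and $\E[\tilde u(\tau,X_\tau)]=I(\tau)$. By Taylor's formula, $u+\eps u^\chi+\frac{\eps^2}2\tilde u$ solves the equation of $u$ up to a residual $O(|\eps|^3)$. So \eqref{eq:resid} gives, uniformly in time and space,
\begin{equation}\label{eq:exp}
S_{s,T}(\varphi_0+\eps\chi)=\Big(u+\eps u^\chi+\frac{\eps^2}2\tilde u\Big)(s,\cdot)+O(|\eps|^3).
\end{equation}
For $\eps>0$, consider
\[
\psi_0(m):=\la\varphi_0,m\ra-\eps|\la\chi,m\ra|,\qquad\Phi_0:=\{\varphi_0+a\eps\chi:\ |a|\le1\}.
\]
Let $Y_0$ and $Y_0^{\rm H}$ be the associated maps.

Suppose that $\la\varphi,\cdot\ra\ge\psi_0$. The pairs $(\la\varphi_0+\eps\chi-\varphi,\nu\ra,\la\varphi_0-\eps\chi-\varphi,\nu\ra)$, $\nu\in\Pc$, form a convex subset of $\R^2$ that misses the open positive quadrant. A separating line shows that $\varphi$ dominates an element of $\Phi_0$. So the infimum defining $Y^{\rm H}_0$ may be restricted to $\Phi_0$, and \eqref{eq:exp} gives
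\[
Y_0^{\rm H}(t_0,\delta_0)=u(t_0,0)+\frac{\eps^2}2\min\{I(t_0),0\}+O(\eps^3).
\]
Now draw $a=\pm1$ with equal probabilities, and disclose it at time $\tau$. By \eqref{eq:exp},
\begin{align*}
Y_0(t_0,\delta_0)&\le S_{t_0,\tau}\Big[\tfrac12S_{\tau,T}(\varphi_0+\eps\chi)+\tfrac12S_{\tau,T}(\varphi_0-\eps\chi)\Big](0)\\
&=S_{t_0,\tau}\Big[u(\tau,\cdot)+\frac{\eps^2}2\tilde u(\tau,\cdot)\Big](0)+O(\eps^3)=u(t_0,0)+\frac{\eps^2}2I(\tau)+O(\eps^3).
\end{align*}
The last equality is the first--order version of \eqref{eq:exp} on $[t_0,\tau]$, with parameter $\eps^2/2$. By \eqref{eq:I}, we can fix $\eps>0$ and $\gamma>0$ such that $\delta_0$ belongs to
\[
\Oc:=\{m\in\Pc:\ Y^{\rm H}_0(t_0,m)-Y_0(t_0,m)>2\gamma\}.
\]
This set is open, since both maps are infima of $\la p,m\ra$ over uniformly bounded, uniformly Lipschitz families of functions $p$.

\medskip
{\bf Step 3: smoothing.} Put
\begin{equation}\label{eq:psi}
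\psi(m):=\la\varphi_0,m\ra+h(\la\chi,m\ra),\qquad h(a):=-\sqrt{\eps^2a^2+\gamma^2}.
\end{equation}
This map is smooth and concave, and $\psi_0-\gamma\le\psi\le\psi_0$. Therefore $Y^{\rm H}\ge Y_0^{\rm H}-\gamma$. Also $Y\le Y_0$, by Theorem \ref{thm:main}(ii) and comparison for \eqref{eq:n}. Hence $Y^{\rm H}(t_0,\cdot)-Y(t_0,\cdot)\ge\gamma$ on $\Oc$.
\end{proof}

\subsection{Propagation of chaos: proof of Theorem \ref{thm:noise}}

\begin{proof}
Take $\psi,\chi,t_0,\gamma,\Oc$ from the preceding proof, and let $p$ solve \eqref{eq:cav}. The tangent of \eqref{eq:psi} at $m$ is $\varphi^{\la\chi,m\ra}$, where
\[
\varphi^a:=\varphi_0+h(a)+h'(a)(\chi-a).
\]
Each $\varphi^a$ is admitted in \eqref{eq:hopf}, because $h$ is concave. For $|a|\le|\chi|_\infty$ these functions are bounded in $C_b^\infty$, and $a\mapsto\varphi^a$ is Lipschitz into $C_b$. Below, $C$ depends neither on $n$ nor on $t_1\in(t_0,T)$.

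Start \eqref{eq:saddle} at time $t_0$ from a point $\xb$ with $m_{\xb}\in\Oc$. Put $\Theta:=\la\chi,m_{\Xb_T}\ra$ and $\bar\Theta:=\E[\Theta|\Xb_{t_1}]$.

For fixed $a$, the function $(s,\xb,y)\mapsto S_{s,T}\varphi^a(y)$ solves the same differential equation \eqref{eq:cav} as $p$. Their difference $\delta$ therefore solves $\Ls\delta+\frac12\Delta_y\delta+\beta\cdot\nabla_y\delta=0$ for some $\beta\in C_b^\infty$. In the diffusion associated with this linear operator, the $\xb$--component follows \eqref{eq:saddle}, whatever the $y$--component does. The Feynman--Kac formula gives, for all $\xb'$ and $|a|\le|\chi|_\infty$,
\[
\big|p(t_1,\xb',\cdot)-S_{t_1,T}\varphi^a\big|_\infty\le C\,\E\big[|\Theta-a|\,\big|\,\Xb_{t_1}=\xb'\big].
\]
We use this with $\xb'=\Xb_{t_1}$ and $a=\bar\Theta$. Since $|\Ls p|\le C$ and $|\partial_sS_{s,T}\varphi^a|\le C$, we also have
\[
\big|p(t_0,\xb,\cdot)-\E[p(t_1,\Xb_{t_1},\cdot)]\big|_\infty+\big|S_{t_1,T}\varphi^a-S_{t_0,T}\varphi^a\big|_\infty\le C(t_1-t_0).
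\]
Combining these bounds with \eqref{eq:cavest} and $v^n(t_0,\xb)\le Y(t_0,m_{\xb})$, we find
\begin{align*}
Y^{\rm H}(t_0,m_{\xb})\le\E\big\la S_{t_0,T}\varphi^{\bar\Theta},m_{\xb}\big\ra&\le\la p(t_0,\xb,\cdot),m_{\xb}\ra+C(t_1-t_0)+C\,\E|\Theta-\bar\Theta|\\
&\le Y(t_0,m_{\xb})+C\big(\varrho(\xb)+t_1-t_0+\E|\Theta-\bar\Theta|\big).
\end{align*}
Put $c:=\gamma/(2C)$ and choose $t_1$ with $t_1-t_0\le c$. Since $m_{\xb}\in\Oc$, we obtain
\[
\E|\Theta-\bar\Theta|\ge c-\varrho(\xb).
\]
If $m_{\xb^n}\to m\in\Oc$, then $m_{\xb^n}\in\Oc$ for large $n$, and $\varrho(\xb^n)\to0$ by \eqref{eq:rho}. This proves the estimate for deterministic initial positions. For random ones, condition on them and use the Markov property and Fatou's lemma. The last assertion of the theorem follows from $\E|\Theta-\bar\Theta|\le2\,\E|\Theta-a|$, which holds for every constant $a$.
\end{proof}

\appendix
\section{Technical results}

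\subsection{Standard facts on classical BSDEs}

Write $[\cdot]_{1/2}$ for the H\"older seminorm of exponent $1/2$. The heat semigroup satisfies
\begin{equation}\label{eq:heat}
|\nabla P_sh|_\infty\le Cs^{-1/2}|h|_\infty,\qquad[\nabla P_sh]_{1/2}\le Cs^{-3/4}|h|_\infty,\qquad|P_sh-h|_\infty\le Cs^{1/2}|\nabla h|_\infty.
\end{equation}
We use the singular Gronwall lemma \cite[Lemma 7.1.1]{He} in the following form. If $N\ge0$ is integrable and $\theta\in\{0,\frac12\}$, then
\begin{equation}\label{eq:gron}
N(s)\le A(T-s)^{-\theta}+C\int_s^T(r-s)^{-1/2}N(r)\dd r\ \text{ for all }s\quad\Longrightarrow\quad N(s)\le C'A(T-s)^{-\theta},
\end{equation}
where $C'$ depends only on $C$ and $T$.

For $\varphi,g\in C_b$, Picard iteration with \eqref{eq:heat} gives a unique solution of
\begin{equation}\label{eq:mild}
u_r=P_{t-r}\varphi+\int_r^tP_{a-r}\big(f(a,\cdot,\nabla u_a)+g\big)\dd a
\end{equation}
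such that $(t-r)^{1/2}|\nabla u_r|_\infty$ is bounded. It\^o's formula for each heat semigroup term, and the stochastic Fubini theorem, show that $(u_r(X_r),\nabla u_r(X_r))$ solves \eqref{eq:class}. So $u_r=S^g_{r,t}\varphi$. The same argument in dimension $nd$ gives $Y^n_s=v^n(s,\Xb_s)$ and $Z^{i,n}_s=\nabla_iv^n(s,\Xb_s)$.

By uniqueness and comparison for Lipschitz BSDEs \cite{PP,EPQ}, we have $S^g_{s,r}S^g_{r,t}=S^g_{s,t}$, and $S^g_{s,t}\varphi$ is nondecreasing in $\varphi$ and $g$. The operator $S^g_{s,t}$ commutes with the addition of constants, and so it is non--expansive on $C_b$. Comparison also gives, for $u\in C^{1,2}_b([s,t]\times\R^d)$,
\begin{equation}\label{eq:resid}
\big|u(s,\cdot)-S^g_{s,t}u(t,\cdot)\big|_\infty\le(t-s)\sup\big|\partial_ru+\tfrac12\Delta u+f(r,x,\nabla u)+g\big|.
\end{equation}

\subsection{Fields of information structures}

We discard the points of probability zero in Definition \ref{def:info}.

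\begin{lemma}\label{lem:fields}
Let Assumption {\rm\ref{ass}} hold, and let $(p_s)$ be the field of any information structure.

\smallskip
\noindent{\rm(a)} $(\Ac_t)_{t\in[0,T]}$ is the smallest family of convex sets such that $\Phi\subset\Ac_T$ and $S^g_{s,t}\Ac_t\subset\Ac_s$ for all $s\le t$ and $g\in\Gamma$. Moreover $p_s\in\Ac_s$.

\smallskip
\noindent{\rm(b)} There is $C=C(K,T,d)$ such that, for $s\le r<T$,
\begin{gather}
|p_s|_\infty+(T-s)^{1/2}|\nabla p_s|_\infty+(T-s)^{3/4}[\nabla p_s]_{1/2}\le C,\label{eq:bounds}\\
\big|p_s-\E[p_r|\Gc_s]\big|_\infty\le C\Big(\frac{r-s}{T-r}\Big)^{1/2}.\label{eq:time}
\end{gather}
If the elements of $\Phi$ are $L$--Lipschitz, then $|\nabla p_s|_\infty\le C(1+L)$.

\smallskip
\noindent{\rm(c)} For $\mu\in\Lc$ with drift $B$, and $s\le r\le T$,
\begin{equation}\label{eq:flow}
\E\la p_r,\mu_r\ra-\E\la p_s,\mu_s\ra=\E\int_s^r\big\la\nabla p_a\cdot B(a,\cdot)-f(a,\cdot,\nabla p_a)-g_a,\mu_a\big\ra\dd a.
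\end{equation}
\end{lemma}

\begin{proof}
(a) Adding times to the partition does not change the field. Two information structures can therefore be mixed by a coin that is disclosed at time $t$, so $\Ac_t$ is convex. Prepending an interval $[s,t)$ with the trivial $\sigma$--algebra and the reward $g$ shows that $S^g_{s,t}\Ac_t\subset\Ac_s$. Clearly $\Ac_T=\Phi$. Now let $(\mathcal B_t)$ be any family of convex sets with the two stated properties. Conditional expectations are finite convex combinations, so backward induction in \eqref{eq:field} gives $p_s\in\mathcal B_s$ and $\E[p_t]\in\mathcal B_t$.

\smallskip
(b) Put $F_a:=f(a,\cdot,\nabla p_a)+g_a$. By \eqref{eq:mild} on each interval and the tower property,
\begin{equation}\label{eq:mild2}
p_s=\E\Big[P_{r-s}p_r+\int_s^rP_{a-s}F_a\,\dd a\,\Big|\,\Gc_s\Big],\qquad s\le r\le T.
\end{equation}
Let $N(s)$ be the maximum of $|\nabla p_s|_\infty$ over the finite probability space. This function is integrable, and $|F_a|_\infty\le K(2+N(a))$. Take $r=T$ in \eqref{eq:mild2} and use \eqref{eq:heat} and \eqref{eq:gron}. This gives $N(s)\le C(T-s)^{-1/2}$, and $N(s)\le C(1+L)$ in the Lipschitz case. Hence $|F_a|_\infty\le C(T-a)^{-1/2}$. The remaining bounds follow by inserting this in \eqref{eq:mild2} and using \eqref{eq:heat}.

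\smallskip
(c) On each interval of the partition, take the expectation of \eqref{eq:class} under the Girsanov measure that gives $X$ the drift $B$ and the marginals $\mu_a$, as in \cite[Proposition 2.3]{Dj}. The jumps of $p$ contribute nothing, because $\mu$ is deterministic and $p_{t_{j+1}}-\E[p_{t_{j+1}}|\Gc_{t_j}]$ has mean zero.
\end{proof}

\subsection{Changing the data}

Let $(f',\psi',G')$ be a second set of data satisfying Assumption \ref{ass}, possibly with another constant. Write
\[
f(r,X^i_r,nZ^{i,n}_r)-f(r,X^i_r,nZ'^{\,i,n}_r)=n\beta^i_r\cdot(Z^{i,n}_r-Z'^{\,i,n}_r),\qquad|\beta^i|\le K.
\]
Let $\Q$ be the Girsanov measure under which each $X^i$ has the drift $\beta^i$. Subtracting the two BSDEs gives
\begin{equation}\label{eq:lin}
\begin{aligned}
(v^n-v'^n)(t,\xb)=\E^\Q\Big[&(\psi-\psi')(m_{\Xb_T})+\int_t^T(G-G')(m_{\Xb_r})\dd r\\
&+\frac1n\sum_{i=1}^n\int_t^T(f-f')\big(r,X^i_r,n\nabla_iv'^n(r,\Xb_r)\big)\dd r\Big].
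\end{aligned}
\end{equation}
The same linearization applies to \eqref{eq:enlarged}. The pure jump martingales are orthogonal to the density process, so they remain martingales. If $p$ and $p'$ are the fields of one information structure for the generators $f$ and $f'$, and $X_t=x$, we get
\begin{equation}\label{eq:lin1}
\E[p_t(x)]-\E[p'_t(x)]=\E^\Q\int_t^T(f-f')\big(r,X_r,\nabla p'_r(X_r)\big)\dd r,
\end{equation}
where $X$ again has a drift bounded by $K$ under $\Q$.

Let $X$ be any Brownian motion with a drift bounded by $K$, started from $x$ at time $t$. It may be one particle of a larger system. Remove its drift by Girsanov's theorem and apply the Cauchy--Schwarz inequality. For Borel $\omega\ge0$ this gives
\begin{equation}\label{eq:kry}
\E^\Q\int_t^T\omega(r,X_r)\dd r\le C(K,T)\Big(\int_t^TP_{r-t}\big[\omega(r,\cdot)^2\big](x)\,\dd r\Big)^{1/2}.
\end{equation}

Finally, let $\Kc\subset\Pc$ be compact. Consider all $n$, all $t\le r\le T$, all starting points with $m_{\xb}\in\Kc$, and all $\Q$ under which the drift of each particle is bounded by $K$. The mean measures $\E^\Q[m_{\Xb_r}]$ form a tight family. We combine this with \eqref{eq:rho}, and with Markov's inequality on a rapidly increasing sequence of balls. It follows that for every $\eps>0$ there is a compact set $\Kc'\subset\Pc$ such that, uniformly over these choices,
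\begin{equation}\label{eq:tight}
\lim_{n\to\infty}\E^\Q[\varrho(\Xb_r)]=0\qquad\text{and}\qquad\Q(m_{\Xb_r}\notin\Kc')\le\eps.
\end{equation}

\end{document}
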